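# Minimax Regret of Multi-Agent Bayesian Optimization under Affine Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the regret of multi-agent Bayesian optimization depends on the known affine constraints $Ax=b$ that couple $N$ agents. The degrees of freedom left by $A$ are divided among the agents as evenly as the constraints allow, which gives agent $i$ a *share* $p_i$. If one agent alone has minimax regret $T^{1-a}$, the system is shown to have minimax regret
$$\tilde\Theta\Big(T^{1-a}\sum_{i=1}^N p_i^{\,a}\Big)\qquad\text{for }T\ge N^{1/a-1}.$$
This can be polynomially smaller than the sum of the single-agent regrets, even when the agents' functions are unrelated. The upper bound holds for every $A$ that leaves each agent some freedom. Its algorithm satisfies the affine constraints in every round and bounds the uncancelled violation of coupled black-box constraints at the same rate, without a Slater condition. The lower bound covers totally unimodular matrices and typical dense matrices, for squared exponential and Matérn kernels (with a rank condition in the multivariate isotropic case). It applies even to algorithms that ignore all constraints. The optimal rate is attained by polynomial-time message passing on networks of bounded width. Under the noisy XOR hypothesis, it cannot be attained in polynomial time in general.

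## 1. Introduction

Bayesian optimization (BO) minimizes an expensive unknown function by fitting a Gaussian process surrogate to noisy evaluations. Its statistical cost is well understood for one agent and a function of bounded norm in a reproducing kernel Hilbert space (RKHS). Up to logarithmic factors, the minimax regret after $T$ rounds is $T^{1-a}$, where $a=1/2$ for the squared exponential kernel and $a=\nu/(2\nu+d)$ for the Matérn-$\nu$ kernel in dimension $d$ [2–5]. Black-box constraints can be handled by primal-dual [6] or optimistic [7] methods.

Many systems consist of several agents whose decisions are tied together. Xu, Jiang, Svetozarevic and Jones [1] modelled this by an additive objective, additive black-box constraints, and known affine constraints such as consensus or a budget. The regret bounds of their primal-dual algorithm DMABO contain $N$ single-agent terms and a further term $N^2\sqrt T$. The constraints are met on average over time, and the iterates can oscillate forever and accumulate linear violation. These authors ask for a better dependence on $N$.

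No single power of $N$ describes all couplings. Uncoupled agents pay $NT^{1-a}$. Agents in consensus can average their observations and pay $(NT)^{1-a}$. Under a general coupling, no two agents evaluate the same point and no two functions are related, so it is unclear whether anything can be averaged. It is also unclear whether enforcing the constraints in every round costs more than enforcing them on average.

Existing works do not answer these questions. Decomposition methods for BO [1, 8, 9] come without lower bounds. Optimal rates are known when agents share a function [10] or optimize mixtures of each other's functions [11], but decisions are uncoupled in those models. Constraints on joint actions have been studied for finite action sets [12]. For bandits on coordination hypergraphs, the bounds of [13] match when the number of groups is constant, and the lower bound of [14] uses disjoint components. The Gaussian-width bound for finite semi-bandits in [15] is the closest in spirit to the upper bound below.

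This paper makes the following contributions.

- We identify the governing quantity $\Psi_a(A)=\sum_i p_i^a$. In effect, agent $i$ pays the regret of a lone agent whose noise variance is multiplied by $p_i$.
- We give an algorithm with regret and strong violation $\tilde{\mathcal O}(\Psi_a(A)T^{1-a})$, exact affine feasibility, and best-iterate convergence (Theorem 1).
- We prove a matching lower bound for each individual coupling in a broad class (Theorem 2). On this class, relaxing the affine constraints gains at most logarithmic factors.
- We give a distributed implementation for networks of bounded width (Proposition 3), and a conditional computational barrier for general couplings (Theorem 4).

Several ingredients are classical. The shares form Fujishige's lexicographically optimal base [16]. Splitting data into independent levels is due to [17, 3], and bump-function instances to [18, 4]. Two steps are new here. The first is a confidence bound for the *sum* of the agents' surrogates that charges each agent only for its share. The second is a lower bound for adaptive noisy search when the agents' optima are linearly dependent. Its comparison of noisy observations with rare exact revelations is related in spirit to information percolation [19].

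## 2. Problem Formulation

Agent $i\in[N]$ chooses $x_i\in[0,1]^d$. It has an unknown objective $f_i$ and an unknown constraint function $g_i$ with values in $\mathbb R^m$, where $m\ge0$. Following [1], the problem is
$$\min_{x\in[0,1]^n}\ f(x):=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad g(x):=\sum_{i=1}^N g_i(x_i)\le0,\quad Ax=b,\tag{1}$$
where $n=Nd$ and $A,b$ are known. Let $\mathcal F=\{x\in[0,1]^n:Ax=b\}$.

**Assumption 1 (Feasibility).** Problem (1) has an optimal solution $x^\star$.

Strict feasibility is not required.

**Assumption 2 (Regularity).** Each $f_i$ and each component of $g_i$ has norm at most $1$ in the RKHS of a kernel $k$. The feature map $\phi$ of $k$ satisfies $\|\phi(u)\|\le1$ and $\|\phi(u)-\phi(u')\|\le C_k\|u-u'\|_\infty^\alpha$ for some $C_k,\alpha>0$.

In particular, all these functions are bounded by $1$. Three *standard kernels* satisfy the kernel requirements, and each has an exponent $a$:

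| Kernel | Exponent $a$ |
|---|---|
| Squared exponential (SE) | $1/2$ |
| Isotropic Matérn-$\nu$ | $\nu/(2\nu+d)$ |
| Product of $d$ one-dimensional Matérn-$\nu$ kernels | $\nu/(2\nu+1)$ |

**Assumption 3 (Observation Model).** In round $t$, agent $i$ observes $f_i(x_i^t)$ and $g_i(x_i^t)$ with additive noise. All scalar noise variables are i.i.d. and $1$-sub-Gaussian.

For $S\subseteq[N]$, let $r(S)$ be the dimension of the projection of $\ker A$ onto the coordinates of the agents in $S$. Let $D=r([N])=\dim\ker A$.

**Assumption 4 (No Frozen Agent).** $r(\{i\})\ge1$ for every $i$.

This only excludes agents whose decision is fixed by $Ax=b$.

**Notations.** We write $p(S)=\sum_{i\in S}p_i$. The notation $\tilde{\mathcal O}$ hides polylogarithmic factors in $N,T,m,1/\delta$. Unless stated otherwise, constants depend only on $d$ and the kernel. All proofs are in the appendices.

## 3. Preliminaries

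### 3.1. Performance metric

The metrics of [1] are the regret $\mathcal R_T=\sum_t(f(x^t)-f(x^\star))$, the violation $\mathcal V_T=\|[\sum_tg(x^t)]^+\|$, and the shift $\mathcal S_T=\|\sum_t(Ax^t-b)\|$. All three allow cancellation between rounds. Our lower bounds use these weak metrics. Our upper bound has $Ax^t=b$ for all $t$ and uses the *strong loss*
$$\mathcal L_T=\sum_{t=1}^T\max\big\{0,\ f(x^t)-f(x^\star),\ \|[g(x^t)]^+\|_\infty\big\}.$$
It dominates the regret and the strong violation of each constraint.

### 3.2. Shares of the degrees of freedom

Call a set $J\subseteq[n]$ of coordinates *free* if the projection $\ker A\to\mathbb R^J$ is onto. Every maximal free set $B$ has $D$ elements. Let $c(B)\in\mathbb Z^N$ count how many of them belong to each agent.

The **share vector** $p$ is the point of least Euclidean norm in the convex hull of the vectors $c(B)$. We set
$$\Psi_a(A)=\sum_{i=1}^Np_i^a .$$

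**Lemma 1** (cf. [16]). We have $p([N])=D$, $\;1/N\le p_i\le d$, and $p(S)\le r(S)$ for all $S$. Moreover, $p(S)=r(S)$ for every set of the form $S=\{i:p_i\le\tau\}$.

By concavity, $\Psi_a(A)\le N^{1-a}D^a$.

### 3.3. Gaussian process regression

Agent $i$ uses its share as the noise variance of its model. Given inputs $u_1,\dots,u_s$, their Gram matrix $\mathbf K$, and observations $y$ of $f_i$, let
$$\mu_i(u)=\mathbf k(u)^\top(\mathbf K+p_iI)^{-1}y,\qquad \bar\sigma_i(u)^2=\frac{k(u,u)-\mathbf k(u)^\top(\mathbf K+p_iI)^{-1}\mathbf k(u)}{p_i},$$
where $\mathbf k(u)=(k(u_j,u))_{j\le s}$. We shrink the estimate where it is very uncertain:
$$\hat f_i=\mu_i/\max\{1,\bar\sigma_i\},\qquad v_i=\min\{1,\bar\sigma_i^2\}.\tag{2}$$
The estimate $\hat g_i$ is defined componentwise in the same way.

Let $\gamma(\lambda)$ be the larger of $1$ and the maximum of $\frac12\log\det(I+\mathbf K/\lambda)$ over all choices of $T$ inputs. Put $\gamma_i=\gamma(p_i)$.

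**Lemma 2** (cf. [2, 20]). For a standard kernel, $\gamma_i=\tilde{\mathcal O}((T/p_i)^{1-2a})$.

## 4. Algorithm and Theoretical Guarantees

Adding $N$ local confidence intervals treats the agents' errors as if they all had the same sign. At a fixed point these errors are independent. An optimizer can align them only by using the degrees of freedom in $\mathcal F$, and the shares measure how far it can do so.

Fix $\delta\in(0,1)$. Let $Q=2NT(m+1)/\delta$ and $L=C_0\log Q$, for a sufficiently large constant $C_0$. Define
$$H=\sum_{i=1}^N\sqrt{LTp_i\gamma_i},\qquad \Delta=\frac{6H}{T},\qquad \omega_i=\sqrt{\frac{\gamma_i}{LTp_i}}.$$
Let $\bar\ell=\max\{0,\lceil\log_2(N/\Delta)\rceil\}$, and let $\Delta_\ell=2^{\bar\ell-\ell}\Delta$ for $0\le\ell\le\bar\ell$. Then $\Delta_0\ge N$. Since $H\ge\sqrt{LT}$, we also have $\bar\ell\le1+\log_2(N\sqrt T)$.

The algorithm keeps datasets $\mathcal D_1,\dots,\mathcal D_{\bar\ell}$, and each agent stores its own part of them. Applying (2) to $\mathcal D_\ell$ alone gives
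$$\hat f^\ell(x)=\sum_i\hat f_i(x_i),\qquad \hat g^\ell(x)=\sum_i\hat g_i(x_i),\qquad W^\ell(x)=\sum_i\Big(1+\frac1{\omega_i}\Big)v_i(x_i).$$
At level $0$ all three functions are zero. Level $\ell$ has the subproblem
$$\min_{x\in\mathcal F}\ \hat f^\ell(x)\quad\text{subject to}\quad \hat g^\ell(x)\le2\Delta_\ell,\quad W^\ell(x)\le\Delta_\ell,\quad W^{\ell+1}(x)\ge\Delta_{\ell+1}.\tag{$P_\ell$}$$
The last constraint is omitted when $\ell=\bar\ell$. Thus $(P_\ell)$ searches among points that are known accurately at level $\ell$ but not yet at level $\ell+1$.

Approximate solutions suffice. A *solver* is a deterministic measurable rule whose arguments are $\mathcal D_\ell$ and the inputs in $\mathcal D_{\ell+1}$. It returns either nothing or a point of $\mathcal F$ that meets the inequalities of $(P_\ell)$ up to $\Delta/2$. If $(P_\ell)$ is feasible, it must return a point whose objective is at most the optimal value plus $\Delta/2$.

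> **Algorithm 1** (Share-weighted BO). Start with empty datasets. For $t\in[T]$:
>
> 1. **Proposal.** Run the solver on each $(P_\ell)$. Call the returned point, if any, $\bar x^\ell$.
> 2. **Selection.** Let $\ell_t$ minimize $\hat f^\ell(\bar x^\ell)-3\Delta_\ell$, with ties going to the lowest level. Set $x^t=\bar x^{\ell_t}$.
> 3. **Local evaluation.** Each agent evaluates its functions at $x_i^t$. If $\ell_t<\bar\ell$, it appends the result to its part of $\mathcal D_{\ell_t+1}$.
>
> If there is no proposal, play any point of $\mathcal F$ and store nothing.

### 4.1. Bounding regret and strong violation

**Theorem 1.** Let Assumptions 1–4 hold. Algorithm 1 satisfies $Ax^t=b$ in every round. With probability at least $1-\delta$,
$$\mathcal L_T\le36H+96\bar\ell\Big(H+\sum_i\gamma_i\Big)=\tilde{\mathcal O}\Big(\sum_{i=1}^N\sqrt{p_i\gamma_iT}+\sum_{i=1}^N\gamma_i\Big).$$
On the same event, an iterate with the largest level $\ell_t$ has suboptimality and constraint violation at most $1/T$ times this bound. For a standard kernel and $T\ge N^{1/a-1}$,
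$$\mathcal L_T=\tilde{\mathcal O}\big(\Psi_a(A)\,T^{1-a}\big).$$

**Remark 1.** In [1], strong violation and best-iterate guarantees require extra conditions on $(f,g)$ and the absence of affine constraints. Theorem 1 needs neither, and it does not require the information gain to be $o(\sqrt T)$. It does not give the guarantee $\mathcal V_T=0$ that [1] obtains from a Slater margin.

### 4.2. Matching lower bounds

The shares are unchanged when a variable is rescaled, while the difficulty of learning is not. A lower bound therefore needs some control of scale.

**Condition 1.** There is $\tilde x\in[\rho,1-\rho]^n$ with $A\tilde x=b$, where $\rho>0$. Every vector of $\ker A$ is within $\ell_\infty$-distance $\chi\ge1$ of an integer vector of $\ker A$.

The first part is the interior-point assumption of [1]. The second part holds with $\chi=1$ for every totally unimodular $A$. Indeed, for $z\in\ker A$, the nonempty polytope $\{y:Ay=0,\ \lfloor z\rfloor\le y\le\lceil z\rceil\}$ has integer vertices by the Hoffman–Kruskal theorem [21]. This covers arbitrary patterns of shared variables, nested budgets, flow conservation, and potential differences on any graph.

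**Condition 2.** Every $r(S)$ is a multiple of $d$.

This is needed only for the isotropic Matérn kernel. It is automatic if $d=1$. It also holds if the constraints act in the same way on each coordinate, that is, if $A=A_0\otimes I_d$.

**Theorem 2.** Let the kernel be standard and the noise be $\mathcal N(0,1)$. Consider any algorithm, possibly centralized and free to query anywhere in $[0,1]^n$.

1. Suppose Assumption 4 and Condition 1 hold, and Condition 2 holds if the kernel is isotropic Matérn. For every $T\ge1$ there is an instance with $m=0$ on which
$$\mathbb E\,\mathcal R_T\ge\frac{c\,\Psi_a(A)\,T^{1-a}}{1+\log N}.$$
There is also a feasible instance with $m=1$ on which $\mathbb E\,\mathcal V_T$ obeys the same bound. The constant $c>0$ depends only on the kernel, $d$, $\rho$ and $\chi$.

2. Let $A\in\mathbb R^{(n-D)\times n}$ have i.i.d. standard Gaussian entries, with $N\ge2$ and $D\ge C\log N$ for a sufficiently large constant $C$. Let $b=A\tilde x$ with $\tilde x\in[\rho,1-\rho]^n$. With probability at least $1-1/N$ over $A$, both conclusions hold with right-hand side $c\,N^{1-a}D^aT^{1-a}/\operatorname{polylog}(N)$.

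**Corollary (Minimax rate).** In either setting of Theorem 2, let $T\ge N^{1/a-1}$. Then both of the following equal $\tilde\Theta(\Psi_a(A)T^{1-a})$:

- the minimax expected regret over all algorithms;
- the minimax expected strong loss over algorithms that satisfy $Ax^t=b$ in every round.

For the upper bound in expectation, take $\delta=1/(NT)$ and use $\mathcal L_T\le2NT$.

**Remark 2.** The Slater margin of the instances with $m=1$ shrinks with $T$. The lower bound on $\mathcal V_T$ is therefore consistent with [1].

### 4.3. Distributed implementation and its limits

Each $(P_\ell)$ is separable apart from its coupling constraints. On narrow networks it can be solved by dynamic programming.

**Proposition 3.** Let $A$ be totally unimodular and $b$ be integral. Suppose the agents are the nodes of a tree of degree at most $3$. Suppose also that, for each edge, at most $w_0$ rows of $A$ involve agents on both sides. Then there is a solver that makes one upward and one downward pass on the tree and exchanges only tables of partial sums. On the event of Theorem 1, its running time and message size are $Q^{\mathcal O(w_0+m+1)}$.

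Platoon consensus has $w_0=d$, a single budget has $w_0=1$, and problems without affine constraints have $w_0=0$. The messages are polynomial for fixed $m$, although much larger than those of DMABO.

For general couplings, we show hardness under a standard average-case conjecture (see [22, 23] for related forms).

**Hypothesis (Noisy XOR).** For every integer $C\ge1$ there is $K$ with the following property. Draw $M=D^C$ independent uniform $K$-subsets $E_i\subseteq[D]$. No randomized polynomial-time test, given these sets and signs $\varsigma_1,\dots,\varsigma_M$, distinguishes the following two cases with advantage $1/5$ for all large $D$.

- *Null:* the signs are independent and uniform.
- *Planted:* $z\in\{0,1\}^D$ is uniform, and $\varsigma_i=(-1)^{\sum_{j\in E_i}z_j}$, flipped independently with probability $1/10$.

**Theorem 4.** Assume the hypothesis and fix $\epsilon>0$. Consider instances with the SE kernel, $d=1$, $m=0$, $T=N$ and $D\le N^\epsilon$. No polynomial-time algorithm achieves $\mathbb E\,\mathcal R_T\le N\sqrt T/100$ on all large such instances, even if it may violate the constraints arbitrarily.

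On these instances Theorem 1 gives $\tilde{\mathcal O}(N^{(1+\epsilon)/2}\sqrt T)$. Under the hypothesis, efficient decomposition methods therefore cannot avoid a linear dependence on $N$ in general, although it is statistically unnecessary.

## 5. Examples

The table lists the coefficient of $T^{1-a}$ for $d=1$ and fixed $\rho$.

| Coupling | Share $p_i$ | Order of $\Psi_a(A)$ |
|---|---|---|
| Power budget $\sum_ix_i=P$ | $1-1/N$ | $N$ |
| Consensus | $1/N$ | $N^{1-a}$ |
| Consensus within clusters of sizes $N_j$ | $1/N_j$ | $\sum_jN_j^{1-a}$ |
| One agent for each pair of $s$ nodes, $x_{uv}=\frac12+z_u-z_v$ | $2/s$ | $N^{1-a/2}$ |
| Gaussian $A$ with $D$ degrees of freedom | $D/N$ | $N^{1-a}D^a$ |

The shares follow from symmetry and Lemma 1. In the last two rows, regret can be sublinear in $N$ although no two agents are required to agree.

The dimension $D$ alone does not determine the rate. If about $N^{1-a}$ agents are uncoupled and the rest are in consensus, then $\Psi_a\asymp N^{1-a}$. This is polynomially smaller than $N^{1-a}D^a$.

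## 6. Conclusion and Future Work

For totally unimodular and typical dense couplings, the minimax regret of multi-agent BO is determined by the agents' shares of the degrees of freedom. The same rate is attainable with exact affine feasibility and without cancellation of violations.

Three cases remain open: horizons below $N^{1/a-1}$, badly scaled matrices, and isotropic Matérn kernels without Condition 2. In the last case, locating one agent's optimum can reveal part of another's, and the upper bound may not be tight.

## Appendix A. Proof of Theorem 1

We first prove the two lemmas of Section 3, and then a confidence bound for sums.

### A.1. Shares and information gain

*Proof of Lemma 1.* Each $c=c(B)$ satisfies $c([N])=D$, $c_i\le d$ and $c(S)\le r(S)$. Hence so does $p$.

Let $\tau_1<\dots<\tau_s$ be the distinct entries of $p$, and let $S_j=\{i:p_i\le\tau_j\}$. Extending a free set greedily through $S_1,S_2,\dots$ gives $c=c(B)$ with $c(S_j)=r(S_j)$ for all $j$. Minimality of $\|p\|$ gives
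$$0\le\langle p,c-p\rangle=-\sum_{j<s}(\tau_{j+1}-\tau_j)\big(r(S_j)-p(S_j)\big).$$
Every summand is nonnegative, so $p(S_j)=r(S_j)$. Finally, $\tau_1=r(S_1)/|S_1|\ge1/N$ by Assumption 4. ∎

*Proof of Lemma 2.* Suppose $k$ is dominated, in the positive semidefinite order, by $\sum_jc_je_j(u)\overline{e_j(u')}$ with $|e_j|\le1$. Sylvester's identity and Hadamard's inequality give
$$\log\det(I+\mathbf K/\lambda)\le\sum_j\log(1+Xc_j),\qquad X=T/\lambda.$$
It suffices to bound this sum for large $X$.

For the SE kernel with length scale $l_0$, Taylor expansion gives $e_j(u)=u^je^{-\|u\|^2/(2l_0^2)}$ and $c_j=l_0^{-2|j|}/j!\le C2^{-|j|}$, for $j\in\mathbb N^d$. The sum is $\mathcal O(\log^{d+1}X)$.

The isotropic Matérn RKHS consists of the restrictions of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [24]. Multiplying by a smooth cutoff and periodizing embeds it in the restriction of the $2$-periodic Sobolev space. A bounded inclusion of RKHSs implies domination of their kernels up to a constant [25]. So we may take $e_j(u)=e^{\mathrm i\pi j^\top u}$ and $c_j=C(1+\|j\|^2)^{-\nu-d/2}$, for $j\in\mathbb Z^d$. The sum is $\mathcal O(X^{d/(2\nu+d)})$.

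Domination is preserved by products. For the product kernel we may therefore take $c_j=C\prod_{s\le d}(1+j_s^2)^{-\nu-1/2}$. Use $\log(1+y)\le y^\beta/\beta$ with $\beta=\frac1{2\nu+1}+\frac1{\log X}\le1$. The sum is $\mathcal O(X^{1/(2\nu+1)}\log^dX)$. ∎

### A.2. A joint confidence bound

Generate the noise from independent stacks, so that the $s$-th entry of $\mathcal D_\ell$ uses the $s$-th entry of stack $\ell$. By Assumption 3, this does not change the law of the process.

**Lemma 3.** For each $\ell\ge1$, the inputs in $\mathcal D_\ell$ always form a prefix of one sequence of length at most $T$. This sequence is independent of stack $\ell$.

*Proof.* Consider the reduced algorithm that uses only $(P_0),\dots,(P_{\ell-1})$ and runs for $T$ rounds. Its decisions depend only on $\mathcal D_1,\dots,\mathcal D_{\ell-1}$ and the inputs in $\mathcal D_\ell$. The sequence of inputs that it places in $\mathcal D_\ell$ is therefore a function of stacks $1,\dots,\ell-1$.

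A round of Algorithm 1 with $\ell_t\ge\ell$, or with no proposal, changes none of these data. In a round with $\ell_t<\ell$, the selected proposal is also the best among the levels below $\ell$. Such a round performs exactly the next step of the reduced algorithm. ∎

**Lemma 4.** With probability at least $1-\delta$, in every round, for every level $\ell$ and every $x\in\mathcal F$,
$$\max\big\{|\hat f^\ell(x)-f(x)|,\ \|\hat g^\ell(x)-g(x)\|_\infty\big\}\le W^\ell(x)+\Delta_\ell.\tag{3}$$

*Proof.* Level $0$ is covered by $\Delta_0\ge N$. Fix $\ell\ge1$, condition on the sequence in Lemma 3, and fix a prefix. We treat $f$; the components of $g$ are handled identically.

*Bias and noise.* For agent $i$, let $\phi_s$ be the features of its inputs and $\varepsilon_s$ its noise variables. Let $\Sigma=p_iI+\sum_s\phi_s\otimes\phi_s$ and $\vartheta=1/\max\{1,\bar\sigma_i\}$. Then $\bar\sigma_i(u)^2=\langle\phi(u),\Sigma^{-1}\phi(u)\rangle$, and
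$$\hat f_i(u)-f_i(u)=(\vartheta-1)f_i(u)-\vartheta p_i\langle\phi(u),\Sigma^{-1}f_i\rangle+\xi_i(u),$$
where $\xi_i(u)=\vartheta\sum_s\langle\phi(u),\Sigma^{-1}\phi_s\rangle\varepsilon_s$.

We have $1-\vartheta\le v_i$, $\;\vartheta^2\bar\sigma_i^2=v_i$ and $\Sigma\succeq p_iI$. So the first two terms together have absolute value at most
$$v_i+\sqrt{p_iv_i}\le v_i+\frac{v_i}{2\omega_i}+\frac{p_i\omega_i}2.\tag{4}$$
The squared coefficients of the $\varepsilon_s$ in $\xi_i(u)$ sum to at most $v_i(u)$.

*Union bound by rank.* For $j\in\mathbb Z$, let $E_j=\{i:2^{j-1}<\omega_i\le2^j\}$. The projection of $\mathcal F$ onto a nonempty $E_j$ has dimension at most $r(E_j)$ and $\ell_\infty$-diameter at most $1$. For $\zeta\le1$, it therefore has a $\zeta$-net of size at most $(3/\zeta)^{r(E_j)}$.

At a fixed net point, the Chernoff bound with parameter $2^{-j}$ shows that
$$\Big|\sum_{i\in E_j}\xi_i(x_i)\Big|\le\sum_{i\in E_j}\frac{v_i(x_i)}{2\omega_i}+2^jr(E_j)L\tag{5}$$
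fails with probability at most $2e^{-r(E_j)L}$.

Now $\omega_i$ is a decreasing function of $p_i$. Hence $U_j=\{i:\omega_i>2^{j-1}\}$ is a sublevel set of $p$, and Lemma 1 gives $r(E_j)\le r(U_j)=p(U_j)$. Therefore
$$L\sum_j2^jr(E_j)\le L\sum_ip_i\sum_{j:\,2^{j-1}<\omega_i}2^j\le4L\sum_ip_i\omega_i=\frac{4H}T.\tag{6}$$

*From the nets to $\mathcal F$.* By Chebyshev's inequality, with probability at least $1-\delta/2$, all noise variables in the first $T$ entries of all stacks have absolute value at most $Q^2$. We also have $\|\Sigma^{-1}\|\le N$ and $1/\omega_i\le\sqrt{dLT}$. Hence $\xi_i$ and $v_i/\omega_i$ are $C\sqrt L\,Q^4$-Lipschitz functions of $\phi(u)$.

Take $\zeta=Q^{-C_1}$, with $C_1$ a large constant that does not depend on $C_0$. Replacing each block of $x$ by a nearest net point then changes the inequalities (5) by at most $\sqrt{L/T}\le H/T$ in total.

For large $C_0$, the failure probability of (5) over one net is at most $2(3e^{-L}/\zeta)^{r(E_j)}\le6e^{-L}/\zeta$. There are at most $Q^2$ choices of level, prefix, function and block. So the total failure probability is at most $\delta/2$ once $C_0$ is large enough.

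Adding (4), (5), (6) and the net error bounds the estimation error by
$$W^\ell(x)+\Big(\tfrac12+4+1\Big)\frac HT\le W^\ell(x)+\Delta_\ell.\qquad∎$$

### A.3. Main proof of Theorem 1

Every iterate lies in $\mathcal F$. Assume (3) and fix a round $t$.

Let $\ell$ be the largest level with $W^\ell(x^\star)\le\Delta_\ell$. It exists because $W^0=0$. By (3), $\hat g^\ell(x^\star)\le2\Delta_\ell$. Together with the maximality of $\ell$, this makes $x^\star$ feasible for $(P_\ell)$. So a proposal $\bar x^\ell$ exists, and
$$\hat f^\ell(\bar x^\ell)-3\Delta_\ell\le\hat f^\ell(x^\star)+\Delta/2-3\Delta_\ell\le f(x^\star).$$

The selected point therefore satisfies $\hat f^{\ell_t}(x^t)\le f(x^\star)+3\Delta_{\ell_t}$. It also satisfies $W^{\ell_t}(x^t)\le1.5\Delta_{\ell_t}$ and $\hat g^{\ell_t}(x^t)\le2.5\Delta_{\ell_t}$. By (3), the loss in round $t$ is at most $6\Delta_{\ell_t}$.

Rounds with $\ell_t=\bar\ell$ contribute at most $6T\Delta=36H$. In any other round,
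$$W^{\ell_t+1}(x^t)\ge\Delta_{\ell_t+1}-\Delta/2\ge\Delta_{\ell_t}/4,$$
and $x^t$ is then appended to $\mathcal D_{\ell_t+1}$.

Consider the successive additions to one dataset. Since $\min\{1,y\}\le2\log(1+y)$, the values of $v_i$ at the added points sum to at most $2\log\det(I+\mathbf K/p_i)\le4\gamma_i$. Since $\sum_i\gamma_i/\omega_i=H$, the corresponding values of $W$ sum to at most $4(H+\sum_i\gamma_i)$. Summing over the $\bar\ell$ datasets gives
$$\mathcal L_T\le\sum_t6\Delta_{\ell_t}\le36H+96\bar\ell\Big(H+\sum_i\gamma_i\Big).$$

The smallest term of the middle sum is at most its average. This proves the best-iterate claim.

For a standard kernel, Lemma 2 gives $\sqrt{p_i\gamma_iT}=\tilde{\mathcal O}(p_i^aT^{1-a})$. If $T\ge N^{1/a-1}$, then $p_i\ge1/N$ also gives $(T/p_i)^{1-2a}\le p_i^aT^{1-a}$. ∎

## Appendix B. Proof of Theorem 2

We draw a random feasible point and give each agent a shallow well at its part of that point. The difficulty is that the wells are linearly dependent. One agent's data can then guide another's search, so single-agent lower bounds cannot be added.

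Let $d'=d$ for the isotropic Matérn kernel, and $d'=1$ otherwise. Let $\kappa\ge1\ge q>0$. A **$(\kappa,q)$-spread prior** on $S\subseteq[N]$ consists of:

- a random point $x^\circ\in\mathcal F$;
- for each $i\in S$, a set $J_i$ of $d'$ coordinates of agent $i$, with $\theta_i:=x^\circ_{J_i}$;
- a nonempty, downward closed family $\mathcal I$ of subsets of $S$.

Write $\operatorname{cl}(I)=I\cup\{i\in S:I\cup\{i\}\notin\mathcal I\}$. This set grows with $I$. We require, for every $I\in\mathcal I$:

- **(S1)** $\theta_I$ has a Lebesgue density bounded by $\kappa^{|I|}$.
- **(S2)** $q\,|\operatorname{cl}(I)|\le|I|$.
- **(S3)** If $\operatorname{cl}(I)\ne S$, then $\theta_{\operatorname{cl}(I)}$ is a function of $\theta_I$.

### B.1. Adaptive search for dependent targets

Fix $w>0$ and let $V=(2w)^{d'}$. A query $(t,i)$ with $i\in S$ is a *hit* if $\|x^t_{J_i}-\theta_i\|_\infty<w$.

**Lemma 5.** Take a $(\kappa,q)$-spread prior. For $i\in S$, suppose $f_i$ is determined by $\theta_i$ and satisfies $f_i^2\le\beta(\mathbf 1_{\rm hit}+V)$ at every point. Suppose all other functions are zero. If
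$$0<\beta\le\frac14,\qquad \kappa V\le\frac1{100},\qquad \kappa\beta VT\le\frac q{200},$$
then every algorithm makes at most $T|S|/4$ hits in expectation.

*Proof.* Order the $T|S|$ queries lexicographically. For the analysis, maintain a set $I\in\mathcal I$ of *revealed* agents, initially empty. A query $(t,i)$ is *open* if $i\notin\operatorname{cl}(I)$ at that moment, and *closed* otherwise.

At each open query, toss a fresh coin with success probability
$$\eta=2\beta(\mathbf 1_{\rm hit}+V)\le1,$$
and on success add $i$ to $I$. The algorithm does not see the coins. Let $Y$ be the final size of $I$, and let $M=4\kappa\beta VT|S|$.

Let $\mathbb P$ be the law of this process. Let $\mathbb P_0$ be the law with the same prior and coin rule, in which open queries return pure noise and closed queries return true observations. Then
$$\Lambda=\frac{d\mathbb P}{d\mathbb P_0}=\prod_{(t,i)\text{ open}}\exp\Big(y_i^tf_i(x_i^t)-\tfrac12f_i(x_i^t)^2\Big),$$
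where $y_i^t$ is the observation.

*Step 1: revelations control the likelihood ratio.* Under $\mathbb P_0$, condition on $\theta$ and the past. An open query multiplies the running value of $\Lambda^22^{-|I|}$ by a factor with mean
$$e^{f_i(x_i^t)^2}(1-\eta/2)\le1.$$
Closed queries leave it unchanged. Hence
$$\mathbb E_0\big[\Lambda^22^{-Y}\big]\le1.\tag{7}$$

*Step 2: revelations are rare under $\mathbb P_0$.* Condition on the noise and on the algorithm's random seed, which are independent of $\theta$. Fix queries $\tau_1<\dots<\tau_s$, belonging to agents $i_1,\dots,i_s$. They can be the first $s$ successes only if these agents are distinct and form a set in $\mathcal I$. Put $I_j=\{i_1,\dots,i_j\}$.

Run the process with the coins forced to succeed at these queries and to fail elsewhere. Every observation before $\tau_j$ is either pure noise or comes from an agent in $\operatorname{cl}(I_{j-1})$. This closure omits $i_j$, so (S3) applies. The point queried at $\tau_j$ is therefore a function $u_j(\theta_{I_{j-1}})$.

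Given $\theta$, the probability that $\tau_1,\dots,\tau_s$ are the first $s$ successes is thus at most
$$\prod_{j=1}^s\eta\big(u_j(\theta_{I_{j-1}}),\theta_{i_j}\big).$$
For every fixed $u$, we have $\int_{[0,1]^{d'}}\eta(u,\theta)\,d\theta\le4\beta V$. Apply (S1) and integrate out $\theta_{i_s},\dots,\theta_{i_1}$ in that order. The probability is at most $(4\kappa\beta V)^s$.

Summing over the $\binom{T|S|}s$ choices of queries gives $\mathbb P_0(Y\ge s)\le M^s/s!$. Hence
$$\mathbb E_0\big[8^Y\big]\le e^{8M}.\tag{8}$$

*Step 3: counting hits.* By Cauchy–Schwarz, (7) and (8),
$$\mathbb E\big[2^Y\big]=\mathbb E_0\big[\Lambda2^{-Y/2}\cdot8^{Y/2}\big]\le e^{4M}.$$
Jensen's inequality gives $\mathbb EY\le6M$.

An open hit causes a revelation with probability at least $2\beta$. So the expected number of open hits is at most
$$\frac{\mathbb EY}{2\beta}\le12\kappa VT|S|\le0.12\,T|S|.$$
By (S2), there are at most $TY/q$ closed queries. Their expected number is at most $6TM/q\le0.12\,T|S|$. Adding the two bounds proves the lemma. ∎

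### B.2. From hits to regret and violation

**Lemma 6.** Suppose a $(\kappa,q)$-spread prior on $S$ exists. Then every algorithm has
$$\mathbb E\,\mathcal R_T\ge c\,\kappa^{-C}|S|\,q^aT^{1-a}$$
on some instance with $m=0$. The same bound holds for $\mathbb E\,\mathcal V_T$ on some feasible instance with $m=1$.

*Proof.* Choose $w$ so that $V=(q/T)^{1-2a}/(200\kappa)$. For $i\in S$, let
$$f_i(x_i)=-h\,\psi(x_{J_i}-\theta_i)\prod_{j\notin J_i}\varphi(x_{i,j}),$$
where the product runs over the other coordinates of agent $i$. Let $f_i=0$ for $i\notin S$. We choose $\psi,\varphi,h$ and a gap $\lambda\in(0,1]$ as follows, with sufficiently small constants $c$.

*Matérn kernels.* Here $a=\nu/(2\nu+d')$. Take $\varphi=1$, $\lambda=1$ and $\psi=\psi_0(\cdot/w)$. The function $\psi_0$ is fixed, smooth and supported in $(-1,1)^{d'}$, with $0\le\psi_0\le1=\psi_0(0)$.

Scaling in $H^{\nu+d'/2}$ gives $\|\psi\|\le Cw^{-\nu}$. Constant functions belong to the RKHS on the cube. Set $h=cw^\nu$ and $\beta=h^2$. Then $h\asymp\kappa^{-\nu/d'}(q/T)^a$ and $\beta\le(q/T)^{2a}/4$.

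*SE kernel.* Take $\psi(u)=e^{-u^2/(2l_0^2)}$, $\lambda=cw^2$ and $\varphi(u)=e^{-\lambda u^2/(8d)}$. In the one-dimensional RKHS, translates of $\psi$ have norm at most $1$. The Fourier formula for the norm gives $\|\varphi\|\le C\lambda^{-1/4}$. Set $h=c\lambda^{d/4}\sqrt{Vq/T}$ and $\beta=h^2/V\le q/(4T)$.

In both cases, the following hold.

- The hypotheses of Lemma 5 are satisfied.
- Both $f_i$ and $h\prod_{j\le d}\varphi(x_{i,j})$ have RKHS norm at most $1/2$.
- We have $0\le\psi\le1=\psi(0)$, and $\psi\le1-\lambda$ away from hits.
- Any product of at most $d$ values of $\varphi$ on $[0,1]$ lies in $[1-\lambda/8,1]$.
- We have $\lambda h\ge c\kappa^{-C}(q/T)^a$.

Lemma 5 and these properties give
$$\mathbb E\sum_tf(x^t)\ge-hT|S|\Big(1-\frac{3\lambda}4\Big),\qquad f(x^\star)\le f(x^\circ)\le-h|S|\Big(1-\frac\lambda8\Big).$$
So $\mathbb E\,\mathcal R_T\ge\lambda hT|S|/2$ on average over the prior, and hence on some instance.

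For the violation, take the zero objective. For $i\in S$, with $f_i$ as above, let
$$g_i=f_i+h(1-\lambda/8)\prod_{j\le d}\varphi(x_{i,j}),$$
and let $g_i=0$ otherwise. Then $g(x^\circ)\le0$, so the instance is feasible. The added term is known and can be subtracted from the observations, so Lemma 5 still applies. It gives
$$\mathbb E\,\mathcal V_T\ge\mathbb E\sum_tg(x^t)\ge hT|S|\Big(\big(1-\tfrac\lambda8\big)^2-1+\tfrac{3\lambda}4\Big)\ge\frac{\lambda hT|S|}2.\qquad∎$$

### B.3. Main proof of Theorem 2

It remains to construct spread priors.

**Part 1.** By Condition 1, $\Gamma=\ker A\cap\mathbb Z^n$ is a full-rank lattice in $\ker A$. Draw $z$ uniformly from a fundamental parallelepiped of $\Gamma$. Subtract an $\ell_\infty$-nearest lattice point to obtain $z'$ with $\|z'\|_\infty\le\chi$. This step is a continuous analogue of Tutte's passage from modular flows to integer flows. Put
$$x^\circ=\tilde x+(\rho/\chi)z'\in\mathcal F.$$

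For a free set $J$, the projection $\ker A/\Gamma\to\mathbb R^J/\mathbb Z^J$ is a continuous surjective homomorphism of compact groups. It preserves normalized Haar measure, so $z'_J$ is uniform modulo $1$. Reduction modulo $1$ does not increase the Lebesgue measure of a set, so $z'_J$ has density at most $1$. Hence $x^\circ_J$ has density at most $(\chi/\rho)^{|J|}$.

Order the shares as $p_{(1)}\ge\dots\ge p_{(N)}$, and choose $s$ to maximize $s\,p_{(s)}^a$. Summing the harmonic series gives
$$\Psi_a(A)\le(1+\log N)\,s\,p_{(s)}^a.$$
Let $S$ be the $s$ agents with the largest shares, and let $q=p_{(s)}/d$.

Let $\mathcal I$ consist of the sets $I\subseteq S$ for which $\bigcup_{i\in I}J_i$ is free, with $J_i$ chosen below. Then (S1) holds with $\kappa=(\chi/\rho)^{d'}$.

*Case $d'=1$.* Write $p=\mathbb E\,c(B)$ for a random maximal free set $B$. Each $i\in S$ has a coordinate that lies in $B$ with probability at least $p_i/d\ge q$. Let $J_i$ consist of that coordinate.

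For $I\in\mathcal I$, the chosen coordinates of $\operatorname{cl}(I)$ are linear functions, on $\ker A$, of those of $I$. This gives (S3). It also shows that $B$ contains at most $|I|$ of these coordinates. Taking expectations gives (S2).

*Case $d'=d$.* Let $J_i$ be all coordinates of agent $i$. Suppose $I\in\mathcal I$ and $I\cup\{i\}\notin\mathcal I$. Condition 2 forces $r(I\cup\{i\})=r(I)=d|I|$, which gives (S3). Lemma 1 then gives (S2):
$$dq\,|\operatorname{cl}(I)|\le p(\operatorname{cl}(I))\le r(\operatorname{cl}(I))=d|I|.$$

Lemma 6 now proves part 1.

**Part 2.** The subspace $\ker A$ is uniformly distributed. We may therefore realize it as the range of a matrix $G\in\mathbb R^{n\times D}$ with i.i.d. $\mathcal N(0,1/D)$ entries. Let $s=\lfloor D/(64d\log n)\rfloor\ge1$.

By [26], the singular values of a fixed set of $j\le D$ rows lie within $\sqrt{j/D}+t$ of $1$, except with probability $2e^{-Dt^2/2}$. Take $j=ds$ and $t=1/4$, and apply a union bound over at most $n^{ds}$ sets. Except with probability $2e^{-D/64}\le1/N$, every set of at most $ds$ rows has its singular values in $[1/2,2]$. Fix such a $G$.

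Let $z=Gy$ with $y\sim\mathcal N(0,I_D)$. Condition on $\|z\|_\infty\le\chi:=4\sqrt{\log(4n)}$, which has probability at least $1/2$. Any set of at most $ds$ coordinates of $z$ then has density at most $2$.

Take $x^\circ=\tilde x+(\rho/\chi)z$, $S=[N]$, arbitrary blocks $J_i$, and $\mathcal I=\{I:|I|\le s\}$. Then $\operatorname{cl}(I)=I$ when $|I|<s$, and $\operatorname{cl}(I)=S$ when $|I|=s$. This is a spread prior with $\kappa=(2\chi/\rho)^d$ and $q=s/N$. Lemma 6 completes the proof. ∎

## Appendix C. Proof of Proposition 3

Problem $(P_\ell)$ involves $m+3$ sums of local functions. From its data, choose an integer $G$ such that moving $x$ by at most $1/G$ in $\ell_\infty$ changes each sum by at most $\Delta/8$. On the event of Lemma 4, the Lipschitz estimates in its proof bound both $G$ and all local values by $Q^{\mathcal O(1)}$.

For $x\in\mathcal F$, the polytope $\{y:Ay=Gb,\ \lfloor Gx\rfloor\le y\le\lceil Gx\rceil\}$ is nonempty and has integer vertices. So $x$ is within $1/G$ of a point of $\mathcal F\cap G^{-1}\mathbb Z^n$. Restrict the agents to this grid, and round every local value to a nearest multiple of $\Delta/(8N)$.

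Root the tree. Each node sends its parent the set of tuples that its subtree can attain while satisfying all rows supported inside the subtree. A tuple lists the $m+3$ rounded partial sums and the partial sums of the at most $w_0$ crossing rows. There are $Q^{\mathcal O(w_0+m+1)}$ possible tuples. A node builds its set by enumerating its own grid and the sets of its at most three children.

Among the tuples that meet the inequalities up to $\Delta/4$, the root selects one with the least rounded objective. A downward pass recovers the point. If there is no such tuple, nothing is returned.

A returned point lies in $\mathcal F$ and violates each inequality by at most $3\Delta/8$. If $(P_\ell)$ is feasible, the grid point near its optimizer is among the root's candidates. The returned objective then exceeds the optimum by at most $3\Delta/8$. ∎

## Appendix D. Proof of Theorem 4

As usual, kernel evaluations and Gaussian samples are computed to polynomially many bits. Choose an integer $C\ge\max\{1,1/\epsilon\}$, and take $K$ from the hypothesis.

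Finite combinations of SE kernel sections are dense in $C[0,1]$. Fix one, $\psi$, within $0.05$ of $0.95\cos(\pi Ku)$. Then $|\psi|\le1$, and $(-1)^j\psi(j/K)\ge0.9$ for $0\le j\le K$.

Given an XOR instance, create $N=M+D\le2M$ scalar agents with the constraints
$$Kx_i=\sum_{j\in E_i}x_{M+j},\qquad i\in[M].$$
Then $\dim\ker A=D\le N^\epsilon$. Let $T=N$ and $h=1/(10\sqrt T)$. Set $f_i=-h\varsigma_i\psi$ for $i\le M$, and $f_i=0$ otherwise. All norms are at most $1$ for large $N$.

Suppose the algorithm in the statement exists. Simulate it with $\mathcal N(0,1)$ noise, and compute
$$Z=\frac1{MT}\sum_{t=1}^T\sum_{i=1}^M\varsigma_i\psi(x_i^t)\in[-1,1].$$

*Null case.* Fix the sets and all signs except $\varsigma_i$. The two possible laws of the transcript have Kullback–Leibler divergence at most $2Th^2=0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$. Hence $\mathbb E[\varsigma_i\psi(x_i^t)]\le0.1$, and $\mathbb EZ\le0.1$.

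*Planted case.* Setting $x_{M+j}=z_j$ defines a feasible point. Its expected objective is at most $-0.8\cdot0.9\,hM$. Therefore
$$hMT\,(0.72-\mathbb EZ)\le\mathbb E\,\mathcal R_T\le\frac{N\sqrt T}{100}\le0.2\,hMT,$$
and $\mathbb EZ\ge0.52$.

The test that answers "planted" with probability $(1+Z)/2$ runs in polynomial time and has advantage at least $0.21$. This contradicts the hypothesis. ∎
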